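# Global Convergence Rates of Newman's Iteration for Ranking from Comparison Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores in the Bradley–Terry, Luce and Plackett–Luce models are usually fitted by Zermelo's iteration, the classic MM algorithm. Newman (2023) proposed another fixed-point iteration with the same cost per sweep and found it to be up to a hundred times faster in experiments. It is known to converge, but to our knowledge no global bound on its convergence time has been available.

We prove such a bound. Zermelo's rate is the spectral gap of the Fisher information matrix when each item is weighted by its number of wins. We show that Newman's iteration achieves, up to an absolute constant, a gap γ in which each item is weighted by the *smaller* of its numbers of wins and losses. For every data set with a maximum likelihood estimate, every starting point and every update order, it reaches accuracy ε in O(γ⁻¹ log(1/ε)) sweeps plus an explicit term independent of ε. If the data contain enough reciprocal outcomes, or if step lengths are capped, that term is linear in the range of the scores and polynomial in 1/γ and the logarithm of the data size.

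On random round-robin tournaments among n players with Zipf strengths, Newman's iteration needs polylogarithmically many sweeps. Each other fixed member of the family interpolating between the two algorithms can need Ω(n/log n) sweeps. We also show that the maximum a posteriori version of the iteration has a slow mode, which one rescaling per sweep removes.

## 1. Introduction

Ratings of players, products and language models are commonly computed from the outcomes of comparisons. An outcome may be a win in a two-player game, a choice from a set, or a ranking. The standard models assign a positive strength to each item (Zermelo 1929, Bradley and Terry 1952, Luce 1959, Plackett 1975). The maximum likelihood strengths have no closed form and must be computed iteratively.

For almost a century the default method has been Zermelo's iteration. Newman (2023) placed it at the endpoint α = 1 of a family of iterations and observed that the endpoint α = 0 is much faster. This paper answers two questions raised by that observation: (a) how many sweeps does the α = 0 iteration need from an arbitrary starting point, and (b) which property of the data makes it faster, and by how much?

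**Related work.** The convergence of Zermelo's iteration was established by Zermelo (1929) and Ford (1957). Hunter (2004) extended it to choice and ranking data as an MM algorithm. Vojnovic, Yun and Zhou (2019) bounded its rate in terms of the algebraic connectivity of the comparison graph. Their bound applies while the scores lie in [−ω, ω] and loses a factor of order e^{4ω}. They also showed that a rescaling step removes a slowdown under vague Gamma priors; a random rescaling appears in Caron and Doucet (2012). Qu, Galichon, Gao and Ugander (2023) obtained global and asymptotic rates through the equivalence with Sinkhorn's algorithm. Other methods solve a linear system in each iteration (Maystre and Grossglauser 2015, Chen 2023). Fang, Han, Luo and Xu (2026) give a survey.

Newman (2023) proved convergence of his family under one-at-a-time updates and examined the effect of α near the optimum. Han, Lu and Xu (2026) analyse the same family for paired comparisons. Yeung, Kaiser and Radicchi (2025) extended the α = 0 iteration to multiway comparisons. As far as we know, the existing rate results for α = 0 are local, in that they concern the linearization at the optimum.

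Newman's step is twice the logistic boosting step of Collins, Schapire and Singer (2002). It is a majorization-equalization step in the sense of Févotte and Idier (2011): it leaves the natural surrogate function unchanged, so the usual MM argument certifies no progress. The step can overshoot the coordinate minimizer, and its length is unbounded. Standard analyses of cyclic coordinate descent (Luo and Tseng 1992, Beck and Tetruashvili 2013) therefore do not apply directly.

**Summary of our contributions.** Let W_i and L_i be the numbers of wins and losses of item i. Let γ be the spectral gap of the Fisher information matrix with item weights min(W_i, L_i), as defined in (2.3).

1. Every sweep removes a fraction Ω(γ/(1+D)) of the optimality gap, where D is the largest current error in a score difference. The constant does not depend on the number of items, the sizes of the comparison sets or the range of the scores. The eventual linear rate is thus never worse than Zermelo's by more than an absolute factor.

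2. If a constant fraction of outcomes is reciprocated, in a sense made precise in Section 3.2, the convergence time is

$$O\big(\gamma^{-1}\log(1/\varepsilon)\big)+\tilde O\big(\rho\,\gamma^{-1}+\gamma^{-3}\big).$$

Here ρ is the range of the initial scores plus that of the optimal scores. The same bound holds for all data if step lengths are capped.

3. On a natural random tournament, the worst-case speed-up over the iteration with parameter α > 0 is αn up to logarithmic factors.

4. With one rescaling per sweep, these guarantees extend to maximum a posteriori (MAP) estimation. Without it, they fail.

Two arguments carry the proofs. The first tests the gradients seen during a sweep against a clipped error vector, which avoids any global curvature bound. The second controls the range of the iterates through a power transform of the likelihood. It adapts the exponential weighting method of Davies (1987) to a nonlinear iteration that has no maximum principle.

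**Organization of the paper.** Section 2 defines the models and algorithms. Section 3 states the convergence rates. Section 4 compares the algorithms, and Section 5 treats MAP estimation. Section 6 discusses limitations. All proofs are in Section 7.

## 2. Problem formulation

There are n ≥ 2 items with scores x_i and strengths π_i = e^{x_i}. The data are m observations. Observation k consists of a set S_k of at least two items and a winner c_k ∈ S_k. Under the Luce model, item i ∈ S_k wins with probability

$$p_{k,i}(x)=\frac{\pi_i}{\pi(S_k)},\qquad \pi(S)=\sum_{j\in S}\pi_j .$$

We set p_{k,i} = 0 for i ∉ S_k. Sets of size two give the Bradley–Terry model, in which case w_{ij} denotes the number of wins of i over j. A Plackett–Luce ranking is a sequence of choices from shrinking sets, so it is also covered.

**Maximum likelihood estimation.** The objective is f(x) = −Σ_k log p_{k,c_k}(x). We assume that, for every partition of the items into two nonempty parts, each part has a win over a member of the other. Then f has a minimizer x\*, unique up to adding a constant (Hunter 2004). A star denotes evaluation at x\*.

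A *loss* of i is an observation with i ∈ S_k and c_k ≠ i. Define

$$s_i=\min(W_i,L_i)\ge1,\qquad A_i=\sum_{\text{wins of }i}(1-p_{k,i}),\qquad B_i=\sum_{\text{losses of }i}p_{k,i}.$$

Then A_i ≤ W_i and B_i ≤ L_i, and the gradient g = ∇f has entries

$$g_i=B_i-A_i=\sum_kp_{k,i}-W_i .$$

**The iterations.** For α ∈ [0,1], an update of item i is

$$x_i\leftarrow x_i+\log\frac{A_i+\alpha(W_i-A_i)}{B_i+\alpha(W_i-A_i)}. \tag{2.1}$$

Zermelo's iteration is the case α = 1. *Newman's iteration* is the case α = 0:

$$\pi_i\leftarrow\pi_i\,A_i/B_i. \tag{2.2}$$

A *sweep* updates every item once, always using the latest values. The order is arbitrary and may change between sweeps.

We also allow a *cap* b ∈ [1,∞], meaning that the step log(A_i/B_i) is truncated to [−b, b]. The unmodified iteration has b = ∞.

**Convergence time.** Write osc(u) = max_i u_i − min_i u_i, and set

$$G(x)=f(x)-f(x^*),\qquad D(x)=\operatorname{osc}(x-x^*).$$

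Let x^{(t)} be the iterate after t sweeps. For 0 < ε ≤ 1/2, the convergence time T(ε) is the first t from which D(x^{(t)}) ≤ ε holds permanently.

**Spectral gaps.** The Fisher information matrix H = ∇²f(x\*) is a graph Laplacian, with

$$v^\top Hv=\sum_k\operatorname{Var}_{p_k^*}(v).$$

For positive weights d, define

$$\lambda(d)=\min_{v\text{ nonconstant}}\ \frac{v^\top Hv}{\min_a\sum_id_i(v_i-a)^2}.$$

Our rate parameter is

$$\gamma=\min\Big\{\lambda(s),\ \min_i\frac{H_{ii}}{s_i},\ 1\Big\}. \tag{2.3}$$

The middle term is at least λ(s)/2 unless one item carries more than half of Σ_i s_i. We write s_min = min_i s_i. The letters c and C denote positive absolute constants that may change from line to line.

## 3. Convergence rates

### 3.1. General convergence theorem

The first lemma shows where the weights s_i come from.

**Lemma 3.1.** *An update (2.2) of item i decreases f by at least*

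$$\frac{g_i^2}{2(W_i+|g_i|)}+\frac{g_i^2}{2(L_i+|g_i|)} .$$

*With any cap b ≥ 1, the decrease is at least g_i²/(4(s_i+|g_i|)). Throughout the step, both A_i and B_i remain in the interval between their two initial values.*

Thus a player who rarely loses is updated efficiently, however many games that player has won. The next theorem passes from one update to a whole sweep.

**Theorem 3.1 (one sweep).** *Let x′ be obtained from any x by one sweep of Newman's iteration, with any cap b ∈ [1,∞]. Then*

$$G(x')\le\Big(1-\frac{c\,\gamma}{1+D(x)}\Big)G(x).$$

*If D(x) ≥ 2, then also G(x′) ≤ G(x) − cγ²s_min.*

The optimality gap controls the error in the scores.

**Lemma 3.2.** *For every x, G(x) ≥ (γ s_min/16) min{D(x), 2}².*

**Corollary 3.1 (all data).** *For every starting point and every b ∈ [1,∞],*

$$T(\varepsilon)=O\Big(\frac1\gamma\log\frac1\varepsilon+\frac{G(x^{(0)})}{\gamma^2s_{\min}}\Big).$$

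### 3.2. A polylogarithmic initial phase

The second term in Corollary 3.1 can grow linearly with the number of items. To improve it, we must show that overshooting does not make D large. Define the *reciprocity* of the data by

$$\delta=\min_i\ \frac1{s_i}\inf_x\big(A_i(x)+B_i(x)\big).$$

For paired comparisons, the infimum equals Σ_j min(w_{ij}, w_{ji}). So δ measures how many of an item's rarer outcomes are matched by the opposite outcome against the same opponent.

Set

$$\rho=\operatorname{osc}(x^{(0)})+\operatorname{osc}(x^*),\qquad \Lambda_0=\log\frac{4m(1+\rho)}\gamma+\begin{cases}8(1+\log m)/\delta,& b=\infty,\ \delta>0,\\ b,& b<\infty.\end{cases}$$

**Lemma 3.3 (range of the iterates).** *Suppose that δ > 0 or b < ∞. If Λ ≥ Λ₀ and e^{−8Λ} ≤ η ≤ (70Λ)^{−2}, then for all t,*

$$\operatorname{osc}(x^{(t)})\le\operatorname{osc}(x^{(0)})+\frac{22\Lambda}\eta+\frac{C\eta\Lambda^4}{\gamma}\,t .$$

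For small η, the range grows too slowly to cancel the contraction in Theorem 3.1.

**Theorem 3.2 (convergence time).** *Suppose that δ > 0 or b < ∞. Then*

$$T(\varepsilon)=O\Big(\frac1\gamma\log\frac1\varepsilon+\frac{\rho\Lambda_0}\gamma+\frac{\Lambda_0^7}{\gamma^3}\Big).$$

No boundedness of the iterates is assumed. The range of the scores enters linearly, up to logarithms.

### 3.3. Tightness of the rate

The factor 1/γ cannot be improved in general.

**Proposition 3.1.** *There are paired comparison data with δ = 1 and arbitrarily small γ, and a starting point with D ≤ 1, for which Newman's iteration has T(1/3) ≥ 1/(72γ).*

## 4. Speed-up over Zermelo's iteration

When all items are updated in parallel, Zermelo's iteration has Jacobian I − diag(W)⁻¹H at x\*. Its local convergence factor, modulo constant shifts, is therefore 1 − λ(W). The next proposition compares this with γ and gives a non-asymptotic lower bound for the whole family.

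**Proposition 4.1.** *(a) For all data, γ ≥ λ(W)/2.*

*(b) Let α ∈ (0,1], and let 1 and 2 be any two items. Start the iteration (2.1) from x\* with the score of item 1 increased by one. Then*

$$T(1/2)\ \ge\ \frac{\alpha\min(W_1,W_2)}{14\,(L_1+L_2)} .$$

*For α = 1, this also holds with parallel updates.*

Two players who rarely lose are thus enough to slow down every iteration with α > 0. Such players arise whenever strengths are heavy-tailed.

**Theorem 4.1 (Zipf tournaments).** *Let player i have true strength 1/i. Let each pair play K ≥ C log² n independent Bradley–Terry games, with n sufficiently large. With probability at least 1 − 1/n, the maximum likelihood estimate exists, γ ≥ c, δ ≥ c, and the following hold.*

*(a) From every start with osc(x^{(0)}) = O(log n), the unmodified Newman iteration has*

$$T(\varepsilon)=O\big(\log^7(Kn)+\log(1/\varepsilon)\big).$$

*(b) From one such start, the iteration with any α ∈ (0,1] has T(1/2) ≥ cαn/log n.*

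Part (a) includes the customary start with all strengths equal.

## 5. Accelerated MAP inference

Newman (2023) also considers independent logistic priors on the scores. This is the same as adding an item 0 of strength one, against which every other item has one win and one loss. His MAP iteration applies (2.2) to items 1, …, n of the augmented data.

The original likelihood is invariant under a common scaling of the strengths, so only the prior determines the scale. As in the Gamma prior setting of Vojnovic, Yun and Zhou (2019), this produces a slow mode. We remove it by ending each sweep with

$$\pi\leftarrow\pi\cdot\frac{\sum_{j=1}^n1/(1+\pi_j)}{\sum_{j=1}^n\pi_j/(1+\pi_j)}. \tag{5.1}$$

In this section D includes item 0, so it bounds the absolute error of every score.

**Proposition 5.1.** *(a) With the rescaling (5.1), Theorems 3.1 and 3.2 hold for arbitrary data, with all parameters computed from the augmented data. In particular, δ ≥ 1/max_{i≥1} s_i > 0.*

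*(b) Suppose that w_{ij} = K for all distinct i, j ∈ {1,…,n}, and start from π = (2,…,2). Without rescaling, T(1/3) ≥ K/8. With rescaling, T(ε) = O(log⁷(Kn) + log(1/ε)).*

## 6. Further discussion

Zermelo's iteration scales the gradient of an item by its number of wins. This is far too cautious for an item that wins almost every comparison. Newman's iteration treats wins and losses symmetrically and gains from whichever is rarer. Our results show that this advantage holds globally, despite overshooting, and that it can grow almost linearly with the number of items.

Three limitations remain:

- For the uncapped iteration with δ = 0, which can occur in sparse data without a prior, we prove the rate γ but bound the initial phase only by Corollary 3.1. We do not know whether a polylogarithmic bound holds there.
- The exponents in Λ₀⁷/γ³ have not been optimized.
- The lower bounds are for specified starting points, and we do not claim them for every start.

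## 7. Proofs

### 7.1. Proof of Lemma 3.1

Drop the index i. Adding τ to x_i changes f by

$$\sum_{\text{wins}}\log\big(1+(1-p_{k,i})(e^{-\tau}-1)\big)+\sum_{\text{losses}}\log\big(1+p_{k,i}(e^\tau-1)\big). \tag{7.1}$$

For τ = log(A/B), Jensen's inequality bounds this by W log(1+g/W) + L log(1−g/L). The first claim follows from log(1+z) ≤ z − z²/(2(1+|z|)) for z > −1.

For the other claims assume τ > 0; the case τ < 0 is symmetric. Suppose the step is capped. If τ ≤ 2b, convexity shows that at least half of the decrease is retained. If τ > 2b, apply log(1+z) ≤ z to (7.1) with step b. The decrease is at least

$$(1-e^{-b})(A-Be^b)\ge(1-e^{-1})^2A\ge|g|/4 .$$

Finally, after a move of length z ∈ [0,τ],

$$Ae^{-z}\le A(z)\le A,\qquad B\le B(z)\le Be^{z}. \tag{7.2}$$

Both quantities therefore lie in [B, A]. ∎

### 7.2. The clipped error vector and proof of Lemma 3.2

Fix x and put u = x − x\*. Let v_i be u_i − a truncated to [−1,1]. By continuity, we can choose a ∈ [min u, max u] so that Σ s_i v_i = 0. Define

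$$V=\sum_is_iv_i^2,\qquad E_k=\langle p_k-p_k^*,v\rangle,\qquad E=\sum_kE_k=\langle g,v\rangle .$$

Then

$$v^\top Hv\ge\gamma V,\qquad V\ge s_{\min}\min\{D/2,1\}^2,\qquad |u_i-a|\le(1+D)|v_i|. \tag{7.3}$$

Drop the index k from the probabilities. We have

$$E_k=\sum_{i<l}(p_ip_l^*-p_lp_i^*)(v_i-v_l),\qquad p_ip_l^*=e^{u_i-u_l}\,p_lp_i^* .$$

Every summand is nonnegative, since v is a nondecreasing function of u. Moreover |u_i−u_l| ≥ |v_i−v_l|, and 1 − e^{−z} ≥ 2z/5 on [0,2]. Hence

$$E_k\ge\frac15\sum_{i,l}p_ip_l^*(v_i-v_l)^2\ge\frac15\big(\operatorname{Var}_p v+\operatorname{Var}_{p^*}v\big),\qquad\text{and so}\qquad V\le\frac{5E}\gamma. \tag{7.4}$$

We will also use the bound

$$1-p_j^*\le3(1-p_j)+2E_k\qquad\text{if }j\in S_k\text{ and }|v_j|<1/4. \tag{7.5}$$

To prove it, take l ≠ j. If |v_l−v_j| ≤ 1/2, neither coordinate is truncated, so p_j p_l\* ≤ e^{1/2} p_l p_j\* ≤ 2p_l. Otherwise p_j p_l\* is at most p_l plus twice the summand of E_k indexed by {j,l}. Summing over l gives p_j(1−p_j\*) ≤ 2(1−p_j) + 2E_k. Adding (1−p_j)(1−p_j\*) ≤ 1−p_j proves (7.5).

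*Proof of Lemma 3.2.* By optimality of x\*, G = Σ_k ψ_k(u), where

$$\psi_k(u)=\log\mathbb E_{p_k^*}e^u-\mathbb E_{p_k^*}u .$$

By convexity,

$$\psi_k(u)-\psi_k(v)\ge\frac{\operatorname{Cov}_{p_k^*}(e^v,u-v)}{\mathbb E_{p_k^*}e^v}\ge0,$$

because e^v and u − v are both nondecreasing functions of u. Tilting p_k\* by e^{zv}, with z ≥ 0, multiplies each probability by at least e^{−2z}. Taylor's formula then gives

$$\psi_k(v)\ge\operatorname{Var}_{p_k^*}(v)\int_0^1(1-z)e^{-2z}\,dz\ge\tfrac14\operatorname{Var}_{p_k^*}(v).$$

Sum over k and apply (7.3). ∎

### 7.3. Proof of Theorem 3.1

Let g, v, V and E refer to the start of the sweep. A tilde denotes a value just before the update of the item in question. Define

$$\tau_j=\log\frac{\tilde A_j}{\tilde B_j},\qquad q_j=\frac{\tilde g_j^2}{s_j+|\tilde g_j|},\qquad Q=\sum_jq_j,\qquad X=\sum_i|g_i||v_i| .$$

By Lemma 3.1, the sweep decreases f by at least Q/4. By convexity and (7.3),

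$$G\le\langle g,u-a\mathbf 1\rangle\le(1+D)X.$$

Also X ≥ E, and E ≥ γs_min/5 when D ≥ 2, by (7.3) and (7.4). Both claims therefore follow once we prove

$$X\le CQ/\gamma. \tag{7.6}$$

Write U = Q/γ + (QE/γ)^{1/2}.

**Step 1: passing to the gradients seen during the sweep.** For i ≠ j, let Δ_{ij} be the absolute change of g_i caused by the update of j. Let d_{k,j} be the absolute change of p_{k,j} in that update. All the p_{k,j} move in one direction, and all other probabilities move in the opposite direction. By the last claim of Lemma 3.1,

$$\sum_{i\ne j}\Delta_{ij}=\sum_kd_{k,j}\le2|\tilde g_j|. \tag{7.7}$$

Since |g_i| ≤ |g̃_i| + Σ_{j≠i} Δ_{ij} and |v_i| ≤ |v_j| + |v_i−v_j|,

$$X\le3Y+\sum_jR_j,\qquad Y=\sum_j|\tilde g_j||v_j|,\qquad R_j=\sum_{i\ne j}\Delta_{ij}|v_i-v_j|. \tag{7.8}$$

Cauchy–Schwarz gives Y² ≤ Q(V+Y). Hence Y ≤ Q + (QV)^{1/2} ≤ 3U, by (7.4).

Set κ = 1/1440. Call an item j

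- *long* if |τ_j| ≥ 1;
- *flat* if Ã_j + B̃_j < κγs_j;
- *regular* if it is neither long nor flat.

Let Z be the sum of |g̃_j| over the items that are not regular. By (7.7), these items contribute at most 4Z to ΣR_j. Put μ_k = Σ_{j long} d_{k,j}, so that Σ_k μ_k ≤ 2Z.

**Step 2: separating the long updates.** Alongside the actual probability vector p̃_k, follow the vector p̂_k obtained from x by applying only the actual steps of the long items.

At every moment, p̂_k is obtained from p̃_k by multiplying the coordinates by factors in [1/e, e] and normalizing. Thus corresponding entries differ by a factor of at most e². Such a reweighting is 2e²-Lipschitz in ℓ₁, and its factors do not change during a long update. A long update of j moves p̃_k by 2d_{k,j} in ℓ₁. Hence

$$\text{the path of }\hat p_k\text{ starts at }p_k\text{ and has }\ell_1\text{ length at most }30\mu_k. \tag{7.9}$$

For a probability vector p, define F_j(p) = p_j Σ_i p_i (v_i−v_j)². Then

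$$\sum_jF_j(p)=2\operatorname{Var}_pv,\qquad\sum_j|F_j(p)-F_j(p')|\le8\|p-p'\|_1 .$$

Let M_j = Σ_k F_j(p̃_k), evaluated just before the update of j. Bound F_j(p̃_k) by e⁴F_j(p̂_k). Write F_j(p̂_k) as F_j(p_k) plus its increments along the path, and sum over j. By (7.4) and (7.9),

$$\sum_jM_j\le e^4\sum_k(10E_k+240\mu_k)\le C(E+Z). \tag{7.10}$$

**Step 3: regular items.** The update of a regular item j divides each p̃_{k,i}, i ≠ j, by 1 + p̃_{k,j}(e^{τ_j}−1). Therefore

$$\Delta_{ij}\le(e^{|\tau_j|}-1)\sum_k\tilde p_{k,i}\tilde p_{k,j},\qquad e^{|\tau_j|}-1=\frac{|\tilde g_j|}{\min(\tilde A_j,\tilde B_j)} .$$

Regularity gives κγs_j/4 ≤ min(Ã_j, B̃_j) ≤ s_j and |g̃_j| ≤ 2s_j. By Cauchy–Schwarz and (7.7),

$$R_j^2\le\frac{2\tilde g_j^2M_j}{\min(\tilde A_j,\tilde B_j)}\le\frac{24\,q_jM_j}{\kappa\gamma}.$$

Summing with Cauchy–Schwarz and (7.10),

$$\sum_{j\text{ regular}}R_j\le C\sqrt{Q(E+Z)/\gamma}. \tag{7.11}$$

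**Step 4: the remaining items.** We bound Z by considering three cases.

(i) *The item j is long and not flat.* Then |g̃_j| = (Ã_j+B̃_j) tanh(|τ_j|/2) ≥ κγs_j/3. Hence |g̃_j| ≤ 4q_j/(κγ). These items contribute at most CQ/γ.

(ii) *The item j is flat and |v_j| ≥ 1/4.* These items contribute at most 4Y.

(iii) *The item j is flat and |v_j| < 1/4.* Since A_j\* = B_j\*,

$$\gamma s_j\le H_{jj}=\sum_kp^*_{k,j}(1-p^*_{k,j})\le A_j^*+B_j^*=2A_j^* .$$

By Step 2, 1 − p_{k,j} ≤ e²(1−p̃_{k,j}) + 30μ_k. Summing (7.5) over the wins of j gives

$$\frac{\gamma s_j}2\le23\tilde A_j+\sum_{k:\,c_k=j}(2E_k+90\mu_k).$$

Flatness gives 23Ã_j ≤ γs_j/4, and so

$$|\tilde g_j|\le\kappa\gamma s_j\le\kappa\sum_{k:\,c_k=j}(8E_k+360\mu_k).$$

Each observation has only one winner. These items therefore contribute at most κ(8E+720Z) = E/180 + Z/2.

Together, the three cases give Z ≤ CU + E/90.

**Step 5: conclusion.** Insert this bound into (7.8) and (7.11), and use Q/γ ≤ U. We obtain X ≤ CU + E/2. Since E ≤ X,

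$$X\le C\big(Q/\gamma+\sqrt{QX/\gamma}\big).$$

This implies (7.6). ∎

### 7.4. Proof of Corollary 3.1

Write G₀ = G(x^{(0)}). By Theorem 3.1, at most G₀/(cγ²s_min) sweeps start with D ≥ 2. Every other sweep multiplies G by at most 1 − cγ/3.

By Lemma 3.2 and the monotonicity of G, it suffices to reach G ≤ γs_min ε²/16. The bound follows because log(G₀/(γs_min)) ≤ G₀/(γs_min). ∎

### 7.5. Proof of Lemma 3.3

Let θ be either η or −η, and define

$$\Phi(x)=\sum_k\frac{\pi(S_k)^\theta-\pi_{c_k}^\theta}\theta=\sum_k\int_{\pi_{c_k}}^{\pi(S_k)}y^{\theta-1}\,dy .$$

As θ → 0 this function tends to f. It emphasizes high scores when θ > 0 and low scores when θ < 0.

**Step 1: comparison with the scores.** We claim that

$$\frac\gamma{32}\sum_is_i\pi_i^\theta\ \le\ \Phi\ \le\ \frac{2m}\eta\max_i\pi_i^\theta. \tag{7.12}$$

The upper bound follows by dropping the negative term in each summand. For θ > 0 we also use n^η ≤ 2, which holds because n ≤ m ≤ e^Λ.

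For the lower bound, list the items in nonincreasing order of π_i^θ. Charge observations to items as follows.

- If θ > 0, charge observation k to the first member of S_k, provided that member is not c_k.
- If θ < 0, charge observation k to c_k, provided some member of S_k comes later in the list.

An observation charged to i contributes at least

$$\int_{\pi_i}^{2\pi_i}y^{\theta-1}dy\ge\pi_i^\theta/2$$

to Φ. For an initial segment I of the list, let J(I) be the number of observations charged to I. Then

$$\mathbf 1_I^\top H\mathbf 1_I=\sum_kp_k^*(I)\,p_k^*(I^c)\le\sum_{c_k\notin I}p_k^*(I)+\sum_{c_k\in I}p_k^*(I^c)\le2J(I).$$

For the last inequality, note that the two sums are equal because Σ_{i∈I} g_i\* = 0. If θ > 0, every nonzero term of the first sum is charged to I. If θ < 0, the same is true of the second.

We show that J(I) ≥ γs(I)/16, where s(I) = Σ_{i∈I} s_i. Let s̄ = Σ_i s_i. By (2.3),

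$$\mathbf 1_I^\top H\mathbf 1_I\ge\gamma\,s(I)\,s(I^c)/\bar s .$$

This proves the claim if s(I) ≤ 3s̄/4. Since J is monotone, it also proves the claim if some shorter initial segment has weight in [s̄/4, 3s̄/4]. Otherwise some l ∈ I has s_l > s̄/2. The indicator of l is the difference of the indicators of two initial segments contained in I. Hence γs_l ≤ H_{ll} ≤ 8J(I), and the claim follows again.

Summation by parts now gives the lower bound in (7.12).

**Step 2: the derivative.** Direct differentiation gives

$$\partial_i\Phi=\pi_i^\theta(g_i+r_i),\qquad r_i=\sum_{k:\,i\in S_k}\big(p_{k,i}^{1-\theta}-p_{k,i}\big).$$

The remainder r_i has the sign of θ. For p ∈ (0,1),

$$|p^{1-\theta}-p|\le p^{1-\eta}-p\le\eta(1-p).$$

Use the last bound for wins. For losses, the middle expression is at most 68ηΛp if p ≥ e^{−34Λ}, and at most e^{−17Λ} otherwise. Since me^{−17Λ} ≤ η², at every point

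$$|r_i|\le68\eta\Lambda(A_i+B_i)+\eta^2. \tag{7.13}$$

**Step 3: one update.** We claim that an update of i increases Φ by at most

$$C\eta^2\Lambda^4s_i\pi_i^\theta, \tag{7.14}$$

where π_i is the strength before the update.

Drop the index i, and let g be the gradient entry before the update. Parametrize the move by the distance z ∈ [0,ℓ] travelled. Of A and B, let P(z) be the one that is initially larger and N(z) the other. The derivative of f along the move is φ = N − P. It is nondecreasing, and Lemma 3.1 gives

$$|\varphi|\le|g|,\qquad\int_0^\ell\varphi\le-\frac{g^2}{4(s+|g|)},\qquad P(z),N(z)\le P(0).$$

*Case 1: the move decreases π^θ.* The remainder r contributes a nonpositive amount, so the change of Φ is at most π^θ ∫ e^{−ηz}φ(z) dz. The weight is decreasing and φ is nondecreasing. Chebyshev's integral inequality shows that this integral is nonpositive.

In the two remaining cases the move increases π^θ, and the change of Φ equals

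$$\pi^\theta\int_0^\ell e^{\eta z}(\varphi+|r|)\,dz .$$

*Case 2: ℓ ≤ Λ.* Since |g| ≥ P(0)(1−e^{−ℓ}), we have ℓP(0) ≤ (1+ℓ)|g| ≤ 2Λ|g|. Using e^{ηz} − 1 ≤ 2ηz ≤ 1 and (7.13), the integral is at most

$$-\frac{g^2}{4(s+|g|)}+\beta|g|+2\eta^2\Lambda,\qquad\beta=545\eta\Lambda^2\le\frac18 .$$

The first two terms have a nonpositive sum if |g| ≥ s. Their sum is at most 2β²s if |g| < s. This gives (7.14).

*Case 3: ℓ > Λ.* Then b = ∞, δ > 0 and Λ ≥ 8(1+log m)/δ. By (7.13), |r| ≤ (P+N)/4 + δs/4. Since P + N ≥ δs,

$$\varphi+|r|\le2N-\delta s/2 .$$

Let y = ℓ − z be the remaining distance. By (7.2), N ≤ P(0)e^{−y} ≤ me^{−y}. Also N ≤ s, because N is bounded by one of W and L, and P(0) by the other. Hence ∫ N dy ≤ s(1+log m).

After division by e^{ηℓ}, the integral is at most

$$2s(1+\log m)-\frac{\delta s}2\int_0^\Lambda e^{-\eta y}\,dy\ \le\ 2s(1+\log m)-\frac{\delta s\Lambda}4\ \le\ 0 .$$

This completes the proof of (7.14).

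**Step 4: summing over sweeps.** Each item is updated once per sweep, so π_i in (7.14) is its value at the start of the sweep. By (7.12), a sweep multiplies Φ by at most 1 + Cη²Λ⁴/γ. Applying (7.12) at times 0 and t,

$$\max_ie^{\theta x_i^{(t)}}\le\frac{64m}{\gamma\eta}\,\exp\Big(\frac{C\eta^2\Lambda^4t}\gamma\Big)\max_ie^{\theta x_i^{(0)}}.$$

The first factor is at most e^{11Λ}. Take logarithms, divide by η, and add the inequalities for θ = η and θ = −η. ∎

### 7.6. Proof of Theorem 3.2

Let c₁ be the constant in Theorem 3.1 and C₁ the constant in Lemma 3.3. Set

$$c_0=\min\Big\{70^{-2},\frac{c_1}{6C_1}\Big\},\qquad\Lambda=\max\Big\{\Lambda_0,\log\frac1{c_0}\Big\},\qquad\eta=\frac{c_0\gamma^2}{\Lambda^5}.$$

Then Λ = O(Λ₀), and η satisfies the conditions of Lemma 3.3. Hence

$$1+D(x^{(t)})\le\bar D+\nu t,\qquad\bar D=1+\rho+\frac{22\Lambda}\eta,\qquad\nu=\frac{C_1c_0\gamma}\Lambda .$$

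Let t₁ = ⌈D̄/ν⌉. For t < t₁, we have 1 + D(x^{(t)}) ≤ 2D̄. Theorem 3.1 gives

$$G(x^{(t_1)})\le G(x^{(0)})\exp\Big(-\frac{c_1\gamma}{2\nu}\Big)\le G(x^{(0)})\,e^{-3\Lambda}.$$

Each ψ_k(u) is at most osc(u), so G(x^{(0)}) ≤ mρ ≤ γe^Λ/4. Thus G(x^{(t₁)}) ≤ γ/16.

By Lemma 3.2, D ≤ 1 from then on. Each further sweep multiplies G by at most 1 − c₁γ/2, so O(γ⁻¹ log(1/ε)) further sweeps suffice. Finally, t₁ = O(ρΛ/γ + Λ⁷/γ³). ∎

### 7.7. Proof of Proposition 3.1

If w_{ij} = w_{ji} for all pairs, then x\* = 0 and δ = 1. The update (2.2) becomes

$$\pi_i\leftarrow\frac{\sum_jw_{ij}\pi_j/(\pi_i+\pi_j)}{\sum_jw_{ij}/(\pi_i+\pi_j)}, \tag{7.15}$$

which is a weighted average of the opponents' strengths.

Take four items with symmetric counts w₁₂ = w₃₄ = K and w₂₃ = 1, and no other games. For every v,

$$v^\top Hv\ge\frac{\operatorname{osc}(v)^2}6,\qquad\min_a\sum_is_i(v_i-a)^2\le\frac{4K+2}4\operatorname{osc}(v)^2 .$$

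Hence γ ≥ 1/(9K). The test vector (1,1,0,0) gives γ ≤ 1/(2K+1).

Start from π = (2,2,1,1). All strengths stay in [1,2]. Item 3 has weight at most 2/K in the update of item 2, and conversely. So each sweep lowers min(π₁,π₂), and raises max(π₃,π₄), by at most 2/K. For t ≤ K/8 their ratio is at least 7/5 > e^{1/3}. Therefore T(1/3) ≥ K/8 ≥ 1/(72γ). ∎

### 7.8. Proof of Proposition 4.1

(a) Since s ≤ W, we have λ(s) ≥ λ(W). Since Σ_k p_{k,i}\* = W_i, we have H ⪯ diag(W), and so λ(W) ≤ 1. Finally, test λ(W) with the indicator of i and use m − W_i ≥ L_i. This gives

$$\lambda(W)\le\frac{H_{ii}}{W_i(m-W_i)/m}\le\frac{2H_{ii}}{s_i}.$$

(b) The step (2.1) lies between zero and Newman's step, so it does not increase f. The parallel iteration with α = 1 is an MM algorithm and does not increase f either (Hunter 2004).

Since g₁ ≤ L₁ everywhere, the initial gap is at most L₁. So G ≤ L₁ throughout. At any such point, Lemma 3.1 gives g₂² ≤ 2L₁(s₂+|g₂|). Hence |g₂| ≤ 3(L₁+L₂).

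The step (2.1) equals −log(1+g_i/N_i), where N_i = A_i + α(W_i−A_i) ≥ αW_i. Put

$$\zeta=\frac{3(L_1+L_2)}{\alpha\min(W_1,W_2)} .$$

The claim is T(1/2) ≥ 3/(14ζ), which is immediate if ζ > 1/2.

Otherwise, in each sweep x₁ falls by at most ζ/3, and x₂ rises by at most −log(1−ζ) ≤ 2ζ. The error in x₁ − x₂ starts at one, so it needs at least 3/(14ζ) sweeps to reach 1/2. ∎

### 7.9. Proof of Theorem 4.1

A superscript ° denotes a value at the true scores x_i° = −log i. Player i beats player j with probability p_{ij}° = j/(i+j). The Laplacian H° has edge weights h_{ij} = Kij/(i+j)², and

$$h_{ij}\ge\frac{Kij}{4n^2},\qquad h_{ij}\ge\frac{K\min(i,j)}{4\max(i,j)}. \tag{7.16}$$

Put ℓ_i = Ki log(en/i). Summing over opponents gives 𝔼L_i ≤ ℓ_i and H°_{ii} ≥ cℓ_i.

**Concentration.** By Bernstein's inequality,

$$\Pr\big(|L_i-\mathbb EL_i|>Ki/100\big)\le2\exp\big(-cK/\log(en)\big).$$

Group the games between each two players into ⌊K/2⌋ disjoint pairs. Call a pair *split* if each player wins one of its games. The number of split pairs involving i is a sum of independent indicators with mean at least 2H°_{ii}/3. It is a lower bound on Σ_j min(w_{ij}, w_{ji}).

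Each player has at least cK expected split pairs with players of index greater than n/2. Any two players of index greater than n/2 also have at least cK expected split pairs with each other.

Chernoff's inequality and a union bound now show that, with probability at least 1 − 1/n:

- |W_i − 𝔼W_i| ≤ Ki/100 and s_i ≤ L_i ≤ 2ℓ_i for every i;
- Σ_j min(w_{ij}, w_{ji}) ≥ cℓ_i for every i, so δ ≥ c;
- the graph of split pairs is connected, so x\* exists.

We work on this event.

**Location of the optimum.** We compare the players with the largest and smallest errors, as in Simons and Yao (1999). Let z = x\* − x°. The likelihood equations give

$$K\sum_{j\ne i}(p_{ij}^*-p_{ij}^\circ)=W_i-\mathbb EW_i .$$

The logistic function σ satisfies σ′(a+y) ≥ σ′(a)e^{−|y|}. If i maximizes z, the left side is therefore at least Σ_j h_{ij}(1 − e^{−(z_i−z_j)}). By (7.16),

$$\sum_jj\big(1-e^{-(\max z-z_j)}\big)\le n^2/25 .$$

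The same argument at a minimizer gives the same bound with z_j − min z in place of max z − z_j. Add the two bounds and use the subadditivity of 1 − e^{−y}. This gives 1 − e^{−osc(z)} ≤ 4/25, so osc(z) ≤ 1/5.

Consequently H ⪰ H°/2 and osc(x\*) ≤ log n + 1.

**The spectral gap.** Given v, subtract a constant so that Σ_j j v_j = 0. Write 𝓔 = vᵀH°v. The first bound in (7.16) gives K Σ_j j v_j² ≤ 8𝓔. The second gives

$$K\sum_{i<j}\frac ij\,v_i^2\le2K\sum_{i<j}\frac ij(v_i-v_j)^2+K\sum_jjv_j^2\le16\mathcal E .$$

Since ℓ_i ≤ K(2i + Σ_{j>i} i/j), we obtain Σ ℓ_i v_i² ≤ 32𝓔. Thus λ(s) ≥ 1/128. Also H_{ii} ≥ cℓ_i ≥ cs_i/2. Hence γ ≥ c.

**Conclusion.** We have ρ = O(log n) and Λ₀ = O(log(Kn)), so Theorem 3.2 gives (a).

For large n, min(W₁,W₂) ≥ Kn/2 and L₁ + L₂ ≤ 6K log(en). The starting point in Proposition 4.1(b) has range at most log n + 2, and that proposition gives (b). ∎

### 7.10. Proof of Proposition 5.1

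(a) The augmented data always satisfy the connectivity assumption of Section 2. For item 0,

$$A_0=\sum_j\frac{\pi_j}{1+\pi_j},\qquad B_0=\sum_j\frac1{1+\pi_j}.$$

Thus (5.1) is the update (2.2) of item 0, followed by a common scaling that restores π₀ = 1. The iteration commutes with common scalings, so the theorems apply.

Every item i ≥ 1 has A_i + B_i ≥ 1, from its two games with item 0. Item 0 has A₀ + B₀ = n = s₀. This gives the bound on δ.

(b) The augmented counts are symmetric, so x\* = 0, δ = 1 and H_{ii} = s_i/2. If a is the mean of v₁, …, v_n, then

$$v^\top Hv=\frac{Kn+1}2\sum_{i\ge1}(v_i-a)^2+\frac n2(v_0-a)^2\ge\frac12\sum_{i\ge0}s_i(v_i-a)^2 .$$

Hence γ = 1/2, and Theorem 3.2 gives the upper bound.

Without rescaling, (7.15) keeps all strengths in [1,2]. Item 0 has weight at most 2/(K(n−1)) in each update. So a sweep lowers min_{i≥1} π_i by at most 4/K. For t ≤ K/8, this minimum is at least 3/2 > e^{1/3}. ∎

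## References

Beck A, Tetruashvili L (2013) On the convergence of block coordinate descent type methods. *SIAM J. Optim.* 23(4).

Bradley RA, Terry ME (1952) Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika* 39.

Caron F, Doucet A (2012) Efficient Bayesian inference for generalized Bradley–Terry models. *J. Comput. Graph. Statist.* 21(1).

Chen Y (2023) Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Collins M, Schapire RE, Singer Y (2002) Logistic regression, AdaBoost and Bregman distances. *Machine Learning* 48.

Davies EB (1987) Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* 109(2).

Fang S, Han R, Luo Y, Xu Y (2026) Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.

Févotte C, Idier J (2011) Algorithms for nonnegative matrix factorization with the β-divergence. *Neural Computation* 23(9).

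Ford LR (1957) Solution of a ranking problem from binary comparisons. *Amer. Math. Monthly* 64(8).

Han R, Lu D, Xu Y (2026) Convergence analysis of a family of Zermelo-type iterations for the Bradley–Terry model. arXiv:2607.22221.

Hunter DR (2004) MM algorithms for generalized Bradley–Terry models. *Ann. Statist.* 32(1).

Luce RD (1959) *Individual Choice Behavior*. Wiley.

Luo ZQ, Tseng P (1992) On the convergence of the coordinate descent method for convex differentiable minimization. *J. Optim. Theory Appl.* 72(1).

Maystre L, Grossglauser M (2015) Fast and accurate inference of Plackett–Luce models. *Advances in Neural Information Processing Systems* 28.

Newman MEJ (2023) Efficient computation of rankings from pairwise comparisons. *J. Machine Learning Research* 24.

Plackett RL (1975) The analysis of permutations. *Applied Statistics* 24(2).

Qu Z, Galichon A, Gao W, Ugander J (2023) On Sinkhorn's algorithm and choice modeling. arXiv:2310.00260.

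Simons G, Yao YC (1999) Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.* 27(3).

Vojnovic M, Yun SY, Zhou K (2019) Accelerated MM algorithms for ranking scores inference from comparison data. arXiv:1901.00150.

Yeung J, Kaiser D, Radicchi F (2025) Efficient inference of rankings from multi-body comparisons. arXiv preprint.

Zermelo E (1929) Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29.
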